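# Progress Bars for Competitive MIP Solvers: A Non-Uniform Equivalence with Faster Branch-and-Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hardness results for estimating the size of Branch-and-Bound (B&B) trees leave open whether a differently designed solver could predict its own run time. We study this question for bounded mixed-binary programs $I$ and non-uniform randomized algorithms. Let $m$ be the tree size of best-bound B&B with a history-free, polynomial-time branching rule. Call a solver of any design *competitive* if its run time is polynomial in $m$ and $|I|$. Without any complexity assumption, we prove that three statements are equivalent: (i) for some $\eta>0$, some competitive solver displays its total run time within a factor of 2 from step $m/|I|^{\eta}+\mathrm{poly}(|I|)$ on; (ii) for some $\delta>0$, $m$ can be estimated within a factor of 2 in time $m^{1-\delta}\mathrm{poly}(|I|)$; (iii) for some $\delta>0$, every instance can be *solved* in that time. All three fail under the non-uniform Strong Exponential Time Hypothesis, under which we also determine the exact trade-off between the exponents of earliness and accuracy. Finally, under an almost-everywhere non-uniform Exponential Time Hypothesis, every solver that predicts its run time within a polynomial, in polynomial time, needs exponential time on some instances that B&B solves with polynomially many nodes.

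## 1 Introduction

Anyone who runs a solver on a difficult Mixed-Integer Program (MIP) would like to know when it will finish. Hendel et al. [10] describe the lack of such a forecast as a curse that appears to have no remedy. This description invites two readings. The difficulty may be a defect of Branch-and-Bound (B&B), which was never designed to be predictable. One could then build a solver that gives up some speed in exchange for a reliable progress bar. Alternatively, every reasonably fast solver may be affected. In this article, we identify the exact condition under which the second reading is correct, for non-uniform algorithms and up to polynomial factors in the input length.

Tree size estimation goes back to the sampling method of Knuth [15]. Online methods were developed by Kilby et al. [14], Cornuéjols et al. [5] and Özaltın et al. [18], and learned predictors by Hutter et al. [11] and Fischetti et al. [7]. Hendel et al. [10] combine several progress measures by machine learning and make the result available in SCIP.

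On the negative side, they prove that the tree size of a specific B&B algorithm for vertex packing cannot be approximated within a factor of 2 in polynomial time, unless $\mathcal P=\mathcal{NP}$. Gläser and Pfetsch [8] exclude a factor of $2^{(1/2-\varepsilon)n}$ under the same assumption, for smallest trees and for rules such as most-infeasible branching. They also give conditional exponential time bounds. Stockmeyer [19] proves lower bounds for sampling methods. Related impossibility results are known for database queries [4] and model checkers [2]. In all of these works, the algorithm or the type of tree is fixed in advance. A solver with new cutting planes, restarts, deliberate idling or no tree at all is not covered.

We place no restriction on how a solver works. Our main contributions, all for bounded mixed-binary programs and randomized algorithms with advice, are:

- an unconditional equivalence: some solver whose time is polynomial in the B&B tree size $m$ and the input length has an early progress bar if and only if every instance can be solved in time $m^{1-\delta}\mathrm{poly}(|I|)$ for some $\delta>0$ (Theorem 12);
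- a proof that estimating $m$ and solving the instance are possible with exactly the same exponents of $m$ (Proposition 8);
- a sharp trade-off under the non-uniform Strong Exponential Time Hypothesis (SETH): such a solver, with run time $t$, can display a number between $t$ and about $t^\rho$ from about step $m^\beta$ on if and only if $\beta\rho\ge1$ (Corollary 13);
- under the same hypothesis, instance distributions on which the early estimates of every solver with time $m\cdot\mathrm{poly}(|I|)$ are mostly wrong, whatever training it has received (Theorem 14);
- an exponential price for polynomial-time forecasts, under an almost-everywhere non-uniform Exponential Time Hypothesis (ETH) (Theorem 15).

Here $m$ refers to best-bound search with a history-free branching rule. The negative results hold for all rules that branch on fractional variables.

The usual hardness proof attaches a component with a provably large tree to a formula, so that the component matters only if the formula is satisfiable. For an arbitrary solver, no component is provably hard, and the formula might even help to solve it. Moreover, a progress bar may show anything before it becomes accurate, and it need not signal that moment. We deal with both obstacles together. If B&B cannot be accelerated, then tree search is hard at a whole range of scales. This yields a chain of instances in which neighbors cannot be told apart at a time when the bar must be accurate for both.

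Section 2 defines the model. Section 3 expresses search trees as MIPs, and Section 4 contains the algorithmic results. The equivalence is proven in Section 5, and Section 6 draws conditional consequences.

## 2 Solvers and Run Time Forecasts

### 2.1 The Reference Algorithm

We consider instances $I$ of the form
$$\min\{w^\top x : Ax\ge b,\ x\in\{0,1\}^{n_z}\times[0,1]^{n-n_z}\}$$
with rational data and encoding length $|I|\ge3$.

Fix a deterministic polynomial-time routine that receives $I$ and the branching decisions leading to a node. It solves the Linear Programming (LP) relaxation and, if some binary variable is fractional, selects such a variable for branching. Most-infeasible branching and full strong branching are examples. A node is *integral* if its LP solution has no fractional binary variable.

Nodes are named by their strings of branching directions. The *key* of a node is the pair of its LP value and its name. Keys are compared by value first and then lexicographically by name, with prefixes first. The reference algorithm $\mathcal B$ always processes the open node of smallest key, and it prunes nodes that are infeasible or whose value is at least the primal bound. Let $m=m(I)$ be the size of its final tree, including pruned leaves.

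Keys increase along paths. Let $v^*$ be the integral node of smallest key. Then the inner nodes of the final tree are exactly the LP-feasible nodes whose key is smaller than that of $v^*$. If $I$ is infeasible, they are all LP-feasible nodes.

### 2.2 Algorithms and Procedures

An *algorithm* is a randomized random access machine with logarithmic cost. It may read one fixed infinite *advice* string from left to right, at one step per bit. The advice can hold, for instance, the outcome of arbitrarily expensive training. All requirements on an algorithm, including correctness, must hold together with probability at least $1-1/|I|$ on every instance.

A *procedure of cost $C$* is a randomized program of at most $C$ bits, including its data, that outputs one bit within $C$ steps. An algorithm that is stopped after $C$ steps reads at most $C$ bits of advice. It therefore becomes a procedure of cost $C$, up to polylogarithmic simulation overhead.

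Conversely, a sequence of procedures fits into one advice string. To see this, list the $s$-th bit of the $i$-th procedure in increasing order of $si^2$. The first $s$ bits of procedure $i$ then appear among the first $2si^2$ bits.

### 2.3 Five Statements

A *solver* is an algorithm that returns an optimal solution or reports infeasibility. We write $t=t(I)$ for its run time, including the time spent on forecasting. It is *competitive* if $t\le(m|I|)^c$ for a constant $c$.

A solver has a display, initially blank, whose content at step $k$ is denoted by $\hat t_k$. It *announces a deadline* $D$ if it writes $D$ to the display, writes nothing else there, and satisfies $t\le D$. As in [10], we measure accuracy by the normalized ratio $E(\hat t,t)=\max\{\hat t/t,\,t/\hat t\}$.

**Definition 1.** Each of the following statements asserts the existence of suitable constants $c\ge1$, $\eta\in(0,1]$, $\beta,\delta\in(0,1)$ and $\rho\ge1$.

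- **(S1)** *Acceleration.* Some solver has $t\le m^{1-\delta}|I|^c$.
- **(S2)** *Tree size estimation.* Some algorithm computes $\hat m$ with $E(\hat m,m)\le2$ in $m^{1-\delta}|I|^c$ steps.
- **(S3)** *Early deadline.* Some solver announces a deadline $D\le(m|I|)^c$ by step $m/|I|^\eta+|I|^c$.
- **(S4)** *Progress bar.* Some competitive solver has $E(\hat t_k,t)\le2$ whenever $m/|I|^\eta+|I|^c\le k<t$.
- **(S5)** *Coarse progress bar.* We have $\beta\rho<1$, and some competitive solver has $t\le\hat t_k\le t^\rho|I|^c$ whenever $m^\beta|I|^c\le k<t$.

We call the step bound in (S3)–(S5) the *onset*. Statements (S4) and (S5) require nothing before the onset, and the solver need not know when it occurs.

These statements ask for little more than what is trivial. With onset $m|I|^c$, both (S3) and (S4) are met by running $\mathcal B$ to the end. The boundary in (S5) is attained without looking at the instance.

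**Proposition 2.** *If $\beta\rho\ge1$, some competitive solver meets the display requirement of (S5).*

*Proof.* Run $\mathcal B$, and at step $k$ display $k^{1/\beta}$, rounded up within a constant factor. For large $c$, we have $t\le m|I|^c$. If $m^\beta|I|^c\le k<t$, then $t\le k^{1/\beta}\le\hat t_k=O(t^{1/\beta})\le t^\rho|I|^c$. □

## 3 Search Trees as Mixed-Integer Programs

**Definition 3** (Search Problem). A *search problem* $P$ of depth $d\ge1$ is a list of Boolean circuits $p_1,\dots,p_d$, where $p_i$ has $i$ inputs. Its tree $T(P)$ consists of all strings $v\in\{0,1\}^k$, $0\le k\le d$, with $p_i(v_1,\dots,v_i)=1$ for all $i\le k$. The strings of length $d$ in $T(P)$ are its *goals*. The *size* of $P$ is $|T(P)|$. The *length* of $P$ is its encoding length, which is at least $d$.

The *concatenation* $P\circ Q$ lists the circuits of $P$, followed by those of $Q$ on new inputs. Its tree arises by attaching $T(Q)$ to every goal of $P$. It has a goal if and only if both $P$ and $Q$ do.

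We now define an instance $\mathrm{MIP}(P)$ with binary variables $x_1,\dots,x_d$. Assume that the circuits consist of constants, NOT gates and AND gates, and give each gate a continuous variable in $[0,1]$. Constants are fixed to their values. A NOT gate is modeled by $g=1-g'$, and an AND gate by $g\le g'$, $g\le g''$ and $g\ge g'+g''-1$. These constraints can be satisfied for all inputs in $[0,1]$, and they force the correct values for binary inputs.

Let $o_i$ be the output variable of $p_i(x_1,\dots,x_i)$. With $y_0=1$ and continuous $y_1,\dots,y_d\in[0,1]$, we minimize $\sum_{i=1}^d y_i$ subject to the gate constraints and
$$y_{i-1}-y_i\le2x_i,\qquad y_{i-1}-y_i\le2(1-x_i),\qquad x_i\le y_{i-1},\qquad y_i\le o_i\qquad(1\le i\le d). \tag{1}$$

**Proposition 4.** *The instance $\mathrm{MIP}(P)$ is feasible if and only if $P$ has a goal. If $P$ has no goal, then every pure LP-based B&B algorithm that branches on fractional variables produces exactly $2|T(P)|+1$ nodes.*

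*Proof.* Consider the LP in which $(x_1,\dots,x_k)$ is fixed to $v\in\{0,1\}^k$. The first two constraints of (1) give $y_0=\dots=y_k=1$. By the last constraint, the LP is infeasible unless $v\in T(P)$. For $k=d$, it is feasible exactly if $v$ is a goal, which proves the first claim.

Let $v\in T(P)$ and $k<d$. Setting $y_i=0$ for $i>k$, $x_{k+1}=\frac12$ and $x_i=0$ for $i>k+1$ gives a feasible point of value $k$. Hence every optimal solution has $y_i=0$ for all $i>k$. By (1), this forces $x_{k+1}=\frac12$ and $x_i=0$ for $i>k+1$. So $x_{k+1}$ is the only branching candidate, and by induction all nodes are of the form considered. Without a goal there is never a primal bound, so the inner nodes are exactly the members of $T(P)$. □

To *pad* an instance to length $\ell$, we append redundant constraints until its length lies in $[\ell,2\ell]$. Proposition 4 is not affected by padding.

## 4 From Detecting One Goal to Accelerating B&B

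### 4.1 Detectors and Refuters

**Definition 5.** Consider search problems of length at most $N$, where $N\ge2$, and procedures with error probability at most $1/3$.

- An *$(N,M)$-detector* distinguishes problems without a goal from problems with exactly one goal, provided that the size is at most $M$.
- An *$(N,M)$-refuter* accepts every problem of size at most $M$ without a goal. It rejects every problem with a goal, whatever its size.

Let $C(N,M)$ and $R(N,M)$ be the smallest costs of a detector and a refuter, respectively.

Both functions are nondecreasing, and $C\le R$. They do not change beyond $M=2^{N+1}$, so we may assume $M\le2^{N+1}$ below. Depth-first search shows that $C(N,M)\le MN^{c_0}$ for a constant $c_0$. We will compare all statements of Definition 1 with the following one.

- **(S0)** There are $\delta\in(0,1)$ and $c$ such that $C(N,M)\le M^{1-\delta}N^c$ for all $N$ and $M$.

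We use hashing as in Stockmeyer [19] and Valiant and Vazirani [20]. Let $n_i$ be the number of strings of length $i$ in $T(P)$, so that $n_0=1$ and $n_i\le2n_{i-1}$. The random problem $P[i,j]$ arises by truncating $P$ at depth $i$ and adding the condition $h(v)=0$ to $p_i$. Here $h:\mathbb F_2^i\to\mathbb F_2^j$ is a uniformly random affine map.

The number $X$ of goals of $P[i,j]$ has mean $\mu=n_i2^{-j}$. Pairwise independence gives $\mathbb E[X(X-1)]\le\mu^2$, and therefore
$$\Pr[X=1]\ge\mu-\mu^2,\qquad \mu-\tfrac12\mu^2\le\Pr[X\ge1]\le\mu. \tag{2}$$

**Proposition 6.** *There is a constant $c$ with $R(N,W)\le N^c\,C(N^c,N^cW)$.*

*Proof.* Choose $J$ with $64W\le2^J<128W$. Take a detector for size $(N+1)2^J$, and reduce its error to $1/100$ by repetition. We test it on $P[i,J]$ for $1\le i\le d$ and on $P[d,j]$ for $1\le j\le J$.

Suppose that $P$ has no goal and size at most $W$. Each tested problem has size at most $W$ and, by (2), has a goal with probability at most $1/64$. Thus each test reports a goal with probability below $0.03$.

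Now suppose that $P$ has a goal. If some $n_i$ exceeds $2^J/4$, consider $P[i,J]$ for the first such $i$. Otherwise, consider $P[d,j]$ for the $j$ with $n_d2^{-j}\in(\frac14,\frac12]$. In both cases, the tested problem has size at most $(N+1)2^J$ and $\mu\in(\frac14,\frac12]$. By (2), it has exactly one goal with probability at least $3/16$. This test therefore reports a goal with probability above $0.18$.

The refuter repeats every test $O(N)$ times and accepts if all observed frequencies are below $0.1$. □

The next proposition shows that a saving on small trees carries over to all larger trees.

**Proposition 7.** *There is a constant $c$ with $R(N,M)\le N^c\,\frac MW\,R(N^c,W)$ for $1\le W\le M$.*

*Proof.* Traverse $T(P)$ depth-first and reject on reaching a goal. At every other visited node, apply a refuter for size $W$ to the search problem below that node, and skip the subtree if it accepts. Reject once more than $1+2dM/W$ nodes have been visited, and accept if the traversal ends without rejection. With $O(N)$ repetitions per call, no call errs, with probability at least $2/3$.

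A subtree that contains a goal is never skipped, so problems with a goal are rejected. If $P$ has no goal and size at most $M$, then only nodes whose subtree has more than $W$ nodes are expanded. There are at most $M/W$ of them at each depth, so the limit is not exceeded. □

### 4.2 Estimating and Solving Have the Same Exponent

The solver below combines a doubling size bound with a binary search on the cutoff. This outline is due to Montanaro [17], who uses it with quantum tree search and the quantum size estimator of Ambainis and Kokainis [1]. For other fine-grained reductions from approximate counting to decision, see Dell and Lapinskas [6].

We may assume that the root is LP-feasible and not integral, since otherwise $m=1$. LP values have polynomial encoding length. Hence the keys of LP-feasible nodes can be coded, preserving their order, as integers $\kappa(v)\in[0,K)$ with $\log K=|I|^{O(1)}$, from which $v$ can be read off.

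For $\kappa(\mathrm{root})\le z\le K$, define a search problem $P_z$ of depth $n_z$. Its tree consists of the LP-feasible nodes with $\kappa(v)\le z$, where each integral node is extended by zeros to length $n_z$. Membership is decidable in polynomial time, so $P_z$ can be constructed in polynomial time. It has a goal if and only if $v^*$ exists and $z\ge\kappa(v^*)$. If it has no goal, its size is at most $m$.

```
Algorithm 1: B&B by means of refuters
1  for W = 1, 2, 4, ... do
2      load a refuter for size W from the advice;
3      if it accepts P_K then return "infeasible";
4      by binary search between κ(root) and K, find z such that
           P_(z-1) is accepted and P_z is rejected;
5      if z is the key of an integral node then return its LP solution;
```

**Proposition 8.** *The statements (S0), (S1) and (S2) hold for the same values of $\delta$. If they hold, one can achieve $0.8m\le\hat m\le1.1m$ in (S2).*

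*Proof.* Assume (S0). By Proposition 6, there are refuters of cost $W^{1-\delta}N^{O(1)}$, which we store in the advice for all $N$ and all powers of two $W\le2^{N+1}$. We make polynomially many calls, so after repetition we may assume that none of them errs.

An accepted problem has no goal. Hence line 3 of Algorithm 1 is correct, and a node found in line 5 is $v^*$. Once $W\ge m$, the refuter accepts exactly those $P_z$ that have no goal, and the algorithm terminates. This proves (S1).

For (S2), run Algorithm 1 and let $P=P_{\kappa(v^*)-1}$, or $P=P_K$ if $I$ is infeasible. Then $m=2|T(P)|+1$. Starting from $\hat n_0=1$, we compute estimates $\hat n_i\in[0.8n_i,1.1n_i]$ level by level.

Given the earlier estimates, $W=4\sum_{l<i}\hat n_l$ is at most $5m$ and bounds the size of every $P[i,j]$. A refuter for size $W$ thus decides whether $P[i,j]$ has a goal. With $j=0$, we detect whether $n_i=0$. Otherwise, let $j$ decrease from $\lceil\log_2(16W)\rceil$. For each $j$, sample to obtain an estimate $\hat q$ of $q=\Pr[X\ge1]$ with error at most $0.005$. Stop as soon as $\hat q\ge0.1$, and set $\hat n_i=2^j\hat q$.

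By (2), we stop at the latest when $\mu\in[\frac18,\frac14)$. At the stopping point, we therefore have $\frac78\mu\le q\le\mu$ and $|\hat q-q|\le\hat q/20$. This gives the required accuracy, and we output $\hat m=2\sum_i\hat n_i+1$.

Conversely, let $P$ have length at most $N$, size at most $M$ and at most one goal. Given (S1), run the solver on $\mathrm{MIP}(P)$ for $M^{1-\delta}N^{O(1)}$ steps and check whether it reports infeasibility. Given (S2), let $Q$ be a problem of length $N^{O(1)}$ without a goal and with size between $16M$ and $32M$. By Proposition 4, $\mathrm{MIP}(P\circ Q)$ has $m\le3M$ if $P$ has no goal, and $32M\le m=O(M)$ otherwise. An estimate within a factor of 2 separates these cases. Both constructions give (S0) with the same $\delta$. □

## 5 Hardness of Forecasting for Arbitrary Solvers

### 5.1 A Chain of Indistinguishable Instances

The *advantage* of a procedure on two distributions is the absolute difference of its acceptance probabilities. The following is a standard minimax argument, as in Lipton and Young [16] and in Nisan's proof of the hard-core lemma of Impagliazzo [12].

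**Proposition 9.** *Let $\mathcal Y$ and $\mathcal Z$ be disjoint nonempty sets of strings of length at most $N$, let $\tau\ge N$ and $0<\alpha<1$. At least one of the following holds.*

1. *There are distributions on $\mathcal Y$ and $\mathcal Z$ on which every procedure of cost $\tau$ has advantage at most $\alpha$.*
2. *Some procedure of cost $\tau(N\alpha^{-1}\log\tau)^{O(1)}$ separates $\mathcal Y$ from $\mathcal Z$ with error at most $1/3$.*

*Proof.* Consider the following finite zero-sum game. One player picks $(y,z)\in\mathcal Y\times\mathcal Z$. The other picks a procedure $f$ of cost $\tau$, possibly with negated output, and receives $\Pr[f(y)=1]-\Pr[f(z)=1]$. If the value is at most $\alpha$, the marginals of an optimal strategy of the first player give the first alternative.

Otherwise, there is a mixture of procedures whose acceptance probability $q$ satisfies $q(y)-q(z)>\alpha$ for all pairs. Draw $O(N/\alpha^2)$ procedures from it. By Hoeffding's inequality and a union bound, there is a sample whose average acceptance probability is within $\alpha/8$ of $q$ on every string of length at most $N$. Run all procedures of this sample. With probability at least $2/3$, the fraction that accepts is within $\alpha/4$ of $q$. A fixed threshold then separates the two sets. □

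**Proposition 10.** *Suppose that (S0) fails. Fix $0<\varepsilon<a_0<\dots<a_r\le1$. Along some sequence $M\to\infty$, there are random instances $I_0,\dots,I_r$ and $I_*$ of length $M^{o(1)}$ such that:*

1. *$I_*$ is always feasible;*
2. *$I_j$ is always infeasible, and $m(I_j)=O(M^{a_j})$;*
3. *every procedure of cost $M^{a_j-\varepsilon}$ has advantage at most $1/\log M$ on $I_j$ and $I_*$.*

*Proof.* For every integer $\nu\ge2$, there are $N$ and $M\le2^{N+1}$ with $C(N,M)>M^{1-1/\nu}N^{c_0+\nu}$. Since $C(N,M)\le MN^{c_0}$, we get $N^{\nu^2}<M$. Along this sequence,
$$M\to\infty,\qquad N=M^{o(1)},\qquad C(N,M)\ge M^{1-o(1)}.$$
Propositions 7 and 6 yield some $N'=N^{O(1)}$ such that
$$C(N,M)\le R(N,M)\le N'\,\frac MW\,C(N',N'W)\qquad\text{for }1\le W\le M.$$
Taking $W=\lfloor M^{a_j}/N'\rfloor$, we obtain hardness at all scales simultaneously:
$$C(N',M^{a_j})\ge M^{a_j-o(1)}\qquad(0\le j\le r). \tag{3}$$

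Consider the search problems of length at most $N'$ and size at most $M^{a_j}$. Let $\mathcal Y$ contain those with exactly one goal, and $\mathcal Z$ those without a goal. By (3), both sets are nonempty for large $M$. Apply Proposition 9 with $\tau=M^{a_j-\varepsilon/2}$ and $\alpha=1/\log M$. The second alternative contradicts (3). We thus obtain random problems $Y_j\in\mathcal Y$ and $Z_j\in\mathcal Z$ as in the first alternative. Draw all of them independently, and define
$$I_*=\mathrm{MIP}(Y_0\circ\dots\circ Y_r),\qquad I_j=\mathrm{MIP}(Y_0\circ\dots\circ Y_{j-1}\circ Z_j\circ Y_{j+1}\circ\dots\circ Y_r).$$

Each $Y_l$ has exactly one goal, and $Z_j$ has none. The search problem behind $I_j$ therefore has size at most $\sum_{l\le j}M^{a_l}$. The first two claims follow from Proposition 4.

The last claim follows from the averaging step familiar from hybrid arguments [9]. The instances $I_j$ and $I_*$ differ only in block $j$. If a procedure violated the claim, it would still do so for some fixed choice of the other blocks. Storing these blocks gives a procedure of cost $M^{a_j-\varepsilon+o(1)}\le\tau$ with advantage more than $\alpha$ on $Y_j$ and $Z_j$, a contradiction. □

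### 5.2 Behavior of a Solver on the Chain

Assume in addition that $2\varepsilon<a_0$, and define the checkpoints
$$k_j=\lfloor M^{a_j-2\varepsilon}\rfloor.$$
Pad all instances of Proposition 10 to a length $\ell=\ell(M)$ with $\ell\to\infty$ and $\ell\le k_0$. Probabilities now refer to both the instance and the random choices of the solver. We write "w.h.p." for probability $1-o(1)$ as $M\to\infty$.

**Proposition 11.** *Every solver has the following properties.*

1. *W.h.p., $t(I_j)>k_j$.*
2. *Let $\theta\le M^{O(1)}$ be an integer. The event that the solver is still running after step $k_j$ and displays a number at most $\theta$ at that step has the same probability on $I_j,I_{j+1},\dots,I_r$, up to $o(1)$.*

*Proof.* Padding the input, simulating $k_j$ steps and inspecting the answer or the display is a procedure of cost $M^{a_j-2\varepsilon+o(1)}$. For every $l\ge j$, it has advantage $o(1)$ on $I_l$ and $I_*$. This proves the second claim.

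On $I_*$, the solver reports infeasibility with probability at most $1/\ell$. Hence on $I_j$, it reports infeasibility within $k_j$ steps with probability $o(1)$. Any other answer on $I_j$ is wrong and has probability at most $1/\ell$. This proves the first claim. □

### 5.3 Main Result

**Theorem 12.** *For randomized algorithms with advice and the reference algorithm of Section 2.1, the statements (S1)–(S5) are equivalent.*

*Proof.* By Proposition 8, it suffices to show that each of (S3), (S4) and (S5) is equivalent to (S0).

Assume (S0). Consider the solver that computes $\hat m\in[0.8m,1.1m]$ in $\tau\le m^{1-\delta}|I|^c$ steps and then runs $\mathcal B$. It stretches each node to the same, sufficiently large, polynomial number $s$ of steps. This solver is competitive, and $\hat t=\tau+\hat ms$ satisfies $E(\hat t,t)\le2$. Moreover,
$$m^{1-\delta}|I|^c\le m/|I|+|I|^{(c+1)/\delta},$$
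as one sees by comparing $m$ with $|I|^{(c+1)/\delta}$. Displaying $\hat t$ gives (S4). Displaying $2\hat t$ gives (S3), and also (S5) with $\beta=1-\delta$ and $\rho=1$.

For the remainder of the proof, assume that (S0) fails.

*Parameters for (S3) and (S4).* Suppose that a solver satisfies one of these statements with constants $c$ and $\eta$. By enlarging $c$, we may assume $t\le(m|I|)^c$. Set
$$a_0=\frac1{5c},\qquad \pi=\frac{a_0}{2c},\qquad \varepsilon=\frac{\pi\eta}4,\qquad \ell=\lceil M^\pi\rceil .$$
Choose $a_0<a_1<\dots<a_r=1$ with $a_{j+1}-a_j\le\varepsilon$. The number $r$ does not depend on $M$. Since $2\varepsilon\le a_0/4$ and $\pi\le a_0/2$, Section 5.2 applies.

The onset on $I_j$ is $O(M^{a_j-4\varepsilon}+M^{a_0/2})$. For large $M$, the checkpoint $k_j$ therefore lies after the onsets of both $I_j$ and $I_{j+1}$. On $I_0$, we have
$$(m|I|)^c=O(M^{ca_0+c\pi})=O(M^{3/10})\le U:=\lceil M^{1/3}\rceil. \tag{4}$$
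In contrast, $k_r\ge\lfloor M^{19/20}\rfloor$.

*Statement (S3) fails.* By (4) and Proposition 11, w.h.p. the solver is still running on $I_0$ after step $k_0$ and has announced a deadline of at most $U$. By the second part of that proposition, the same holds on $I_r$. The solver meets its deadline, so $t(I_r)\le U$ w.h.p. This contradicts $t(I_r)>k_r$.

*Statement (S4) fails.* We show by induction that $t(I_j)\le4^jU$ w.h.p. For $j=0$, this is (4). Suppose that it holds for $j<r$. On $I_j$, w.h.p. the step $k_j$ lies between the onset and termination, so the display at this step is at most $2\cdot4^jU$. By Proposition 11, w.h.p. the solver is also still running on $I_{j+1}$ and displays at most this value at step $k_j$. There, too, the onset has passed. Hence $t(I_{j+1})\le4^{j+1}U$ w.h.p. For $j=r$, we obtain $t(I_r)=O(M^{1/3})$, which contradicts $t(I_r)>k_r$.

*Statement (S5) fails.* Suppose that it holds, again with $t\le(m|I|)^c$. Since $\beta\rho<1$, we can choose $\lambda$ with $\rho<\lambda<1/\beta$, and then $r$ with $c(\rho/\lambda)^r<1/4$. Set
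$$a_j=\lambda^{j-r},\qquad \varepsilon=\tfrac13(1-\beta\lambda)a_0,\qquad \ell=M^{o(1)}.$$
Then $\beta a_{j+1}=\beta\lambda a_j\le a_j-3\varepsilon$. So $k_j$ again lies after the onsets of $I_j$ and $I_{j+1}$.

If $t(I_j)\le M^{u+o(1)}$ w.h.p., then the display at step $k_j$ is w.h.p. at most $M^{\rho u+o(1)}$ on $I_j$, and hence on $I_{j+1}$. On $I_{j+1}$, this display bounds the run time from above. Starting from $t(I_0)\le M^{ca_0+o(1)}$, we obtain w.h.p.
$$t(I_r)\le M^{c\rho^ra_0+o(1)}\le M^{1/4}.$$
Since $2\varepsilon\le2/3$, this contradicts $t(I_r)>k_r\ge\lfloor M^{1/3}\rfloor$. □

**Remarks** The second half of the proof uses the guarantees on time and accuracy only for infeasible instances of the form $\mathrm{MIP}(P)$. Uncertainty about the primal bound therefore plays no role. By Proposition 4, this half remains valid if $m$ is defined by any node selection and any rule that branches on fractional variables, including pseudocost branching.

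It also remains valid for pure binary programs with least-index branching. To see this, declare all variables of $\mathrm{MIP}(P)$ binary and list $x_1,\dots,x_d$ first.

## 6 Consequences under Exponential Time Hypotheses

We use the following non-uniform versions of the hypotheses in [3, 13], stated for the procedures of Section 2.2.

- *Non-uniform SETH:* there is no $\delta>0$ such that, for every fixed clause width, satisfiability of CNF formulas in $n$ variables is decided by procedures of cost $O(2^{(1-\delta)n})$.
- *Almost-everywhere non-uniform ETH:* there is $\sigma>0$ such that, for all large $n$, every procedure that decides satisfiability of 3-CNF formulas in $n$ variables has cost at least $2^{\sigma n}$.

### 6.1 Online Forecasts

**Corollary 13.** *Under non-uniform SETH, all of (S1)–(S5) are false. In particular, let $0<\beta<1\le\rho$. A competitive solver with $t\le\hat t_k\le t^\rho|I|^{O(1)}$ from step $m^\beta|I|^{O(1)}$ on exists if and only if $\beta\rho\ge1$.*

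*Proof.* For a formula $F$ in $n$ variables, let $P_F$ be the search problem with $p_1=\dots=p_{n-1}=1$ and $p_n=F$. Its size is below $2^{n+1}$, and its goals are the satisfying assignments. By Proposition 6, (S0) would decide satisfiability at cost $2^{(1-\delta)n}(n+|F|)^{O(1)}$. Now apply Proposition 8, Theorem 12 and Proposition 2. □

The same proof works when $F$ is a circuit, so the weaker hypothesis for circuit satisfiability suffices.

In the experiments of [10], training on a homogeneous instance set improves the estimates considerably. The next theorem shows that there are distributions on which no training gives good early estimates.

**Theorem 14.** *Suppose that (S1) fails, as it does under non-uniform SETH, and let $0<\xi<1$. There is a sequence of distributions of infeasible instances, each with a checkpoint $k$, such that every solver with $t\le m|I|^{O(1)}$ satisfies*
$$\Pr[\,t^{1-\xi}\le k<t\,]=1-o(1)\qquad\text{and}\qquad\Pr[\,E(\hat t_k,t)\le2\,]\le\xi+o(1).$$

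*Proof.* Use Section 5.2 with $r=\lceil1/\xi\rceil$, $\varepsilon=\xi/(10r)$, $a_j=1-\xi/2+5j\varepsilon$ and $\ell=M^{o(1)}$. Draw $j\in\{0,\dots,r\}$ uniformly, output $I_j$, and let $k=k_0$. By Proposition 11 and the time bound, $k_j<t(I_j)\le M^{a_j+\varepsilon}$ w.h.p. This implies the first claim.

An accurate display on $I_j$ must then lie in the interval $(\lfloor k_j/2\rfloor,\lceil2M^{a_j+\varepsilon}\rceil]$. For large $M$, these $r+1$ intervals are disjoint. By Proposition 11, the probability that $\hat t_k$ lies in the $j$-th interval is the same on $I_j$ as on $I_0$, up to $o(1)$. On $I_0$, these probabilities sum to at most 1. Their average is thus at most $1/(r+1)+o(1)$. □

### 6.2 The Price of Polynomial-Time Forecasts

Finally, we drop competitiveness and ask how slow a solver must be if it predicts its run time in polynomial time. Complete enumeration is such a solver. On some instances that are easy for B&B, no such solver improves on it by more than a constant factor in the exponent.

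**Theorem 15.** *Assume almost-everywhere non-uniform ETH with constant $\sigma$. Consider any solver that announces a deadline $D$ within $|I|^c$ steps. For every large $n$, there is an infeasible instance with $n+O(\log n)$ binary variables, length $n^{O(1)}$ and $m=n^{O(1)}$, on which $D>2^{\sigma n/2}$ with probability at least $1/3$. If the solver also guarantees $D\le(t|I|)^{O(1)}$, then $t=2^{\Omega(n)}$ on this instance with probability at least $1/3$.*

*Proof.* Let $s=\lceil L\log_2n\rceil$ for a constant $L$ chosen below. Let $F$ and $G$ range over the 3-CNF formulas without repeated clauses in $s$ and $n$ variables, respectively. Define $I(F,G)=\mathrm{MIP}(P_F\circ P_G)$, padded to a length $\ell\ge n$. For large $n$, we can take for $\ell$ a polynomial in $n$ that does not depend on $L$. Let $q(F,G)$ be the probability that, on $I(F,G)$, the solver announces a deadline of at most $2^{\sigma n/2}$ within $(2\ell)^c$ steps.

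We claim that some $G$ has $q(F,G)<1/4$ for all satisfiable $F$. Otherwise, we can decide any $G$ as follows. For each of the $2^{O(s^3)}$ satisfiable formulas $F$, run the solver $O(n)$ times on $I(F,G)$, for $2^{\sigma n/2}$ steps each. If one feasibility status is reported in at least $1/8$ of the runs for some $F$, return it.

For satisfiable $F$, the instance is feasible exactly if $G$ is satisfiable. In each run, the wrong status has probability at most $1/\ell$. For some $F$, the correct status has probability at least $1/4-1/\ell$. By Hoeffding's inequality and a union bound, this procedure decides $G$. Its cost is $2^{\sigma n/2+o(n)}$, which contradicts the hypothesis and proves the claim.

Fix such a $G$. Suppose that $q(F,G)\ge1/2$ for all unsatisfiable $F$. Then we can decide $F$ by storing $G$ and observing a constant number of announcements. This has cost at most $n^{c_1}$, where $c_1$ does not depend on $L$. For $L>c_1/\sigma$, the cost is below $2^{\sigma s}$, a contradiction.

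Hence some unsatisfiable $F$ has $q(F,G)<1/2$. By Proposition 4, $I(F,G)$ is infeasible and has $m=2^{s+1}-1\le4n^L$. With probability at least $1/2-1/\ell\ge1/3$, all guarantees of the solver hold on this instance and $D>2^{\sigma n/2}$. Both claims follow. □

## 7 Conclusion and Outlook

For non-uniform algorithms on bounded mixed-binary programs, we showed that an early progress bar cannot be obtained merely by redesigning the solver or by accepting a polynomial slowdown. It exists exactly if the reference B&B algorithm can be accelerated by a power of its tree size on all instances. The assumption that no such acceleration exists is stronger than $\mathcal P\ne\mathcal{NP}$, as far as is known. By Theorem 12, however, it is necessary as well as sufficient in this model.

Our results have three limitations. First, they ignore polynomial factors in the input length. They do not exclude estimates that become useful after a constant fraction of the search, which is the regime measured in [10]. Second, the hard instances encode circuits and need not resemble instances from applications. It would be interesting to find natural problem classes on which early forecasts are provably possible. Third, the accelerated solver derived from a progress bar uses advice, even if the original solver does not. We do not know whether Theorem 12 holds for uniform algorithms.
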